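# Smoothing Continuation Asymptotically Maximises In-Sample Profit with Many Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear investment rule with the highest in-sample profit, like the maximum score estimator, maximises a step function, and finding it is NP-hard. Skouras (1998) proposed smoothing this function and following a local maximum while the smoothing is removed. We prove that a version of his algorithm, with a normal kernel and a slowly shrinking bandwidth, asymptotically attains the global maximum whichever local maxima it selects. We assume N independent observations, K standard normal regressors with log N ≪ K ≤ N/(log N)¹⁰, and rules without an intercept. Returns depend on a single index, have a correctly signed and locally linear mean, and satisfy moment conditions. Predictability may be absent, weak or of fixed strength. The computed rule captures a fraction tending to one of the amount by which the best rule in the sample outperforms the true rule. The algorithm can be run in polynomial time.

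**Keywords:** Investment rules, Maximum score, Computational optimisation, Continuation, Spin glasses.

**JEL:** C13, C14, C61, C63, G11.

## 1 Introduction

Choosing a forecasting rule by the profit it would have earned is easy to recommend and hard to do. Profit is a step function of the rule's coefficients. The same difficulty affects maximum score (Manski 1975), maximum utility (Elliott and Lieli 2013) and empirical welfare maximisation (Kitagawa and Tetenov 2018). The problem is NP-hard (Johnson and Preparata 1978; see also Munteanu *et al.* 2026), and the exact integer programming method of Florios and Skouras (2008) has no polynomial time guarantee.

Skouras (1998, Section 6) suggested smoothing the criterion, maximising it, and then repeatedly sharpening it and searching locally. His Proposition 8 justifies this under a quasi-concavity hypothesis and a global solution of the first problem. He leaves open which distributions of the data would make the method work.

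Our aim is to answer that question for a class of models with many regressors. When returns are predictable, any consistent estimator earns nearly the maximal profit, so we use a stricter benchmark: the amount by which the best rule in the sample beats the *true* rule. This excess is created entirely by noise. We show that continuation collects asymptotically all of it, with no global search and no shape assumption on the sample criterion. The result requires independent data, many standard normal regressors, no intercept, and a correctly signed single-index model that meets the regularity conditions of Section 2.3.

We know of no earlier polynomial time method with this guarantee. Smoothed and surrogate estimators (Horowitz 1992, Liu *et al.* 2026) optimise a different criterion. Algorithms for learning Gaussian halfspaces (Diakonikolas *et al.* 2022) target the population optimum. Earlier analyses of continuation (Blake and Zisserman 1987, Mobahi and Fisher 2015, Hazan *et al.* 2016) do not give global optimality for this criterion.

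Our methods come from the theory of spin glasses.

- Subag (2021) optimises certain Gaussian fields by moving along extreme eigenvectors of the Hessian. The idea that the edge of its spectrum sets the rate of progress is his. Sellke (2024) uses the same edge to bound the value of local optima.
- Our first-moment calculation follows Fyodorov and Le Doussal (2014), Belius *et al.* (2022) and Huang and Sellke (2023).
- Our upper bound uses the formula of Chen and Sen (2017); see also Jagannath and Tobasco (2017).

Closest in subject are Montanari and Zhou (2024). They compute the value reached by message passing on smooth criteria without a signal when N/K is fixed, and state the global maximum as a conjecture. Györgyi and Reimann (1997) give related physics predictions.

Section 2 describes the algorithm and assumptions, and Section 3 states the theorem. Section 4 derives it from three properties of the criterion. Section 5 concludes. The longer proofs are in the Appendices.

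## 2 Profit maximisation and its computation

### 2.1 The estimator

We observe returns $r_i$ and regressors $x_i\in\mathbb R^K$, $i\le N$, with empirical measure $P^N$. Rules are identified only up to scale, so the parameter space $B$ is the unit sphere. The in-sample profit of $c\in B$ is
$$\Pi^N(c)=\int r\,\mathbf 1[c\cdot x>0]\,dP^N .$$
When $r=\pm1$, its maximiser is the maximum score estimator. With $\Phi$ the normal distribution function, the smoothed profit at bandwidth $m$ is
$$\Pi^N_m(c)=\int r\,\Phi(c\cdot x/m)\,dP^N .$$

### 2.2 The algorithm

Derivatives in $c$ are always taken along the sphere.

**Definition 2.1** A point $c$ is an **approximate local maximum** of $\Pi^N_m$ if $|\nabla\Pi^N_m(c)|\le N^{-20}$ and $\nabla^2\Pi^N_m(c)\preceq N^{-20}I$.

Choose $\beta\in(0,1)$ and set $m_j=\beta^j$.

**Step 1.** Let $c_0$ be any approximate local maximum of $\Pi^N_{m_0}$.

**Step 2.** For each $j\ge1$ with $m_j\ge1/N$, let $c_j$ be any approximate local maximum of $\Pi^N_{m_j}$ such that $\Pi^N_{m_j}(c_j)\ge\Pi^N_{m_j}(c_{j-1})$.

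**Step 3.** Report as $\hat c$ the $c_j$ with the largest $\Pi^N(c_j)$.

We call any such sequence a *run*. The original algorithm uses a logistic kernel and $\beta=0.85$, normalises one coefficient, begins with a global search, and reports its last iterate. Our proof needs the normal kernel and $\beta$ close to one.

### 2.3 Assumptions

We let $N\to\infty$. Both $K$ and the distribution may depend on $N$. The letter $C$ denotes constants that do not, and $\asymp$ means equality up to such constants.

**Assumption 2.1** $K/\log N\to\infty$ and $K\le N/(\log N)^{10}$.

**Assumption 2.2** The observations are i.i.d. and $x\sim N(0,I_K)$. For some $b\in B$, the law of $r$ given $x$ depends only on $y=b\cdot x$.

A known nonsingular covariance matrix can be removed by standardising.

**Assumption 2.3** $|r|\le\log N$, $E(r|y)=\gamma\tau(y)$ and $E(r^2|y)=v(y)$, where
$$0\le\gamma\le C,\qquad 0\le\tau(y)/y\le C,\qquad C^{-1}\le v(y)\le C(1+y^2).$$
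Also $\tau(y)/y\ge C^{-1}$ for $0<|y|\le C^{-1}$.

Thus $b\cdot x$ is an optimal predictor for a risk neutral investor. Define the signal strength and the associated scale by
$$h=\gamma\sqrt{N/K},\qquad \rho=(1+h)^{-2/3}.$$

**Assumption 2.4** For each fixed $R$, $\tau(y)/y\to1$ and $v(y)\to1$ uniformly on $0<|y|\le R\rho$.

The limits equal one by the choice of $\gamma$ and of the units of $r$.

**Example 2.1** Returns are bounded, have mean zero and variance one, and are independent of $x$. Here $h=0$ and $b$ is arbitrary.

**Example 2.2** $r=\gamma y+u$, with independent standard normal $u$ and any bounded sequence $\gamma\ge0$. Truncation at $\pm\log N$ makes the assumptions hold, and leaves the sample unchanged with probability tending to one.

**Example 2.3** The law of $(r,y)$ is fixed and $r$ is bounded. The mean is any sign-preserving transform of $y$ with positive slope at zero. The function $v$ is bounded away from zero and continuous at zero. This includes binary choice with an unknown link.

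## 3 The algorithm attains the global maximum

Let $z\in(0,1]$ solve $h^2=z^{-6}(1-z^4)\sqrt{1+z^4}$, and put
$$G(h)=z^{-3}-h+2\int_0^z\frac{du}{1+u^4}. \tag{1}$$

**Proposition 1** Let Assumptions 2.1–2.4 hold, and let $\beta\to1$ with $1-\beta\ge1/N$. Then, uniformly over all runs:

(a)
$$\frac{\Pi^N(\hat c)-\Pi^N(b)}{\max_{c\in B}\Pi^N(c)-\Pi^N(b)}\longrightarrow1\quad\text{in probability.}$$

(b) The denominator equals $(1+o_p(1))\,G(h)\sqrt{K/(2\pi N)}$.

(c) $|\hat c-b|=O_p(\rho)$.

Furthermore:

(d) With probability tending to one, a run can be computed with $N^{O(1)}$ arithmetic operations and evaluations of $\Phi$ and elementary functions.

**Proof:** See Section 4.3.

In Example 2.1, $G(0)\approx2.734$. The best rule earns a spurious profit of about $1.09\sqrt{K/N}$, and the algorithm finds asymptotically all of it.

In Example 2.3, $G(h)\sim\frac94h^{-1/3}$. The best rule beats the true one by about $0.90\,\gamma^{-1/3}(K/N)^{2/3}$, and
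$$\max_c\Pi^N(c)-\Pi^N(\hat c)=o_p\big((K/N)^{2/3}\big).$$
This is the growing-dimension analogue of the accuracy that Kim and Pollard (1990) require of an approximate maximiser.

**Remark 1** The factor $\beta$ may approach one arbitrarily slowly. By a diagonal argument, for each $\epsilon>0$, every fixed $\beta$ close enough to one makes the ratio in (a) exceed $1-\epsilon$ with limiting probability at least $1-\epsilon$.

## 4 Why continuation works

### 4.1 The gain from sharpening

Put $q=1/(1+m^2)$ and $\psi(t)=\psi_q(t)=\sqrt{2\pi}\,(\Phi(t/m)-\frac12)$. The value $q=1$ gives the unsmoothed indicator. Write
$$\nu(f)=\frac1{\sqrt{NK}}\sum_i r_if(x_i),\qquad F_q(c)=\nu(\psi_q(c\cdot x)),\qquad T_q(c)=F_q(c)-F_1(b).$$
Then $F_q$ is an increasing affine transformation of $\Pi_m^N$, and
$$\Pi^N(c)-\Pi^N(b)=\sqrt{K/(2\pi N)}\;T_1(c).$$

With $t=c\cdot x$, direct differentiation gives $2q\,\partial_q\psi=t\psi'-\psi''=-\psi''/q$. Hence
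$$\nabla^2F_q(c)=A(c)-\mu(c)I,\qquad \mu(c)=2q\,\partial_qF_q(c), \tag{2}$$
where $A(c)$ is the restriction of $\nu(\psi''(t)(xx^\top-I))$ to $c^\perp$.

At a local maximum, $\mu$ must be at least the largest eigenvalue of $A$. So *every* local maximum gains from sharpening, at a rate that a random matrix bounds from below.

Let $\xi=\arcsin$. Sheppard's formula gives
$$E\,\psi(c\cdot x)\psi(\tilde c\cdot x)=\zeta(c\cdot\tilde c),\qquad\zeta(u)=\xi(qu).$$
For $k=1,2$, put
$$\zeta_k=q^k\xi^{(k)}(q)=E\psi^{(k)}(t)^2,\qquad \sigma_k^2(c)=E\,r^2\psi^{(k)}(t)^2,$$
and let $S_k(c)$ be the sample version of $\sigma_k^2(c)$.

Let $q_*\in[2^{-1/2},1)$ solve
$$q\xi''(q)-\xi'(q)=\frac{2q^2-1}{(1-q^2)^{3/2}}=h^2. \tag{3}$$
Its bandwidth satisfies $m_*<1$ and $m_*\asymp\rho$. Define
$$V(q)=q_*\sqrt{\xi''(q_*)}-h+\int_{q_*}^q\sqrt{\xi''(u)}\,du .$$
The substitution $q=(1+u^4)^{-1/2}$ shows that $V(1)=G(h)$. It also gives $V(q_*)=z^{-3}-h\in[0,z]$ and $G(h)\asymp z\asymp\sqrt\rho$. Errors of order $o(\sqrt\rho)$ are therefore harmless.

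We write $\theta$ for the angle between $c$ and $b$, and set $\omega=\cos\theta$, $s=\sin\theta$ and $B(\Delta)=\{c:\theta\le\Delta\}$.

The event $\mathcal E=\{\max_i|x_i|\le\sqrt N\}$ fails with probability at most $Ne^{-N/C}$. On $\mathcal E$, the function $F_q$ and its first three derivatives are bounded by $N^6$ whenever $m\ge1/N$. When $m\asymp\rho$, the quantities $\mu$, $S_k$, $\sigma_k$, $\mu/\sigma_2$ and the eigenvalues of $A$ are also bounded by $N^6$, with Lipschitz constants at most $N^6$.

### 4.2 Three properties of the criterion

Assumptions 2.1–2.4 and the conditions on $\beta$ remain in force. Let $\Omega(Y)$ be the mean of $\log|Y-u|$ when $u$ has the semicircle law on $[-2,2]$. This function is 1-Lipschitz. For $Y\ge2$,
$$\Omega(Y)=\tfrac14Y^2-\tfrac12-J(Y),\qquad J(Y)=\tfrac12\int_2^Y\sqrt{u^2-4}\,du. \tag{4}$$

The first property bounds the rate of gain.

**Proposition 2** Fix $\eta>0$. There is a sequence $\delta_N\to0$, with $\delta_N\ge1/\log N$, such that the following hold with probability tending to one, for all $c\in B$ and all stages with $\eta\rho\le m_j\le m_*$:

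(i) $|S_k/\sigma_k^2-1|\le\delta_N$ for $k=1,2$;

(ii) $\lambda_{\max}(A)\ge(2-\delta_N)\sigma_2$;

(iii) $\frac1{2K}\log\det[(A/\sigma_2-YI)^2+\delta_N^2I]\le\Omega(Y)+3\delta_N$ for all $|Y|\le N^7$.

The second property removes the need for an initial global search.

**Proposition 3** Let $j_*$ be the first stage with $m_j\le m_*$. Uniformly over all approximate local maxima $c$ at that stage,
$$T_{q_{j_*}}(c)\ge V(q_*)-o_p(\sqrt\rho).$$

The third shows that no nearby rule does better.

**Proposition 4** For each fixed $R$,
$$E\max_{c\in B(R\rho)}T_1(c)\le G(h)+o(\sqrt\rho).$$

**Proofs:** See Appendix B.

**Remark 2** The lower and upper bounds meet because of a special feature of the arcsine. The function $\phi=(\xi'')^{-1/2}$ satisfies
$$\frac{\phi''(q)}{\phi(q)}=\frac{3(1-2q^2)}{4q^2(1-q^2)^2}. \tag{5}$$
The upper bound requires $\phi$ to be concave on $[q_*,1]$. By (3) and (5), this holds for every $h\ge0$, with no room to spare at $h=0$.

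### 4.3 Proof of Proposition 1

Fix a large $R$ and a small $\eta$, and work on the event in Lemma B(a) of Appendix A. Let $j_\eta$ be the first stage with $m_j\le\eta\rho$.

By Proposition 3, $T_{q_{j_*}}(c_{j_*})\ge-\sqrt\rho$ with probability tending to one. Suppose that $T_{q_j}(c_j)\ge-\sqrt\rho$ at some stage $j_*\le j<j_\eta$. Then $c_j\in B(R\rho)$, so $\sigma_2^2(c_j)/\zeta_2\to1$ by Lemma A(d). Equation (2) and Proposition 2(ii) give
$$\partial_qF_{q_j}(c_j)\ge(1-o(1))\sqrt{\xi''(q_j)}\asymp\rho^{-3/2}.$$

The step size satisfies $q_{j+1}-q_j\le C(1-\beta)\rho^2=o(\rho^2)$. By Lemma B(b), the second derivative in $q$ is $O_p(\rho^{-7/2})$. Since local search does not lower the criterion,
$$T_{q_{j+1}}(c_{j+1})\ge T_{q_j}(c_j)+(1-o_p(1))\int_{q_j}^{q_{j+1}}\sqrt{\xi''}.$$
The error is uniform over stages and runs. The increment is positive, so the induction continues. Summing gives
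$$T_{q_{j_\eta}}(c_{j_\eta})\ge G(h)-C\sqrt{\eta\rho}-o_p(\sqrt\rho),\qquad c_{j_\eta}\in B(R\rho).$$
Lemma B(c) lets us replace $T_{q_{j_\eta}}$ by $T_1$. Letting $N\to\infty$, then $\eta\to0$, then $R\to\infty$, we obtain
$$T_1(\hat c)\ge(1-o_p(1))\,G(h). \tag{6}$$

For the reverse inequality, let $M_R=\max_{B(R\rho)}T_1\ge0$. By Lemma B(a), $M_R$ is the global maximum except with probability $CR^{-3/2}$. Proposition 4 and (6) give
$$E(M_R-G)^+=E(M_R-G)+E(G-M_R)^+\le\big(CR^{-3/2}+o(1)\big)G.$$
Markov's inequality and $R\to\infty$ now yield (a) and (b). Part (c) follows from (6) and Lemma B(a).

For (d), work on $\mathcal E$ and put $\epsilon=N^{-20}$ and $\Lambda=N^6$. Then $\Lambda$ also bounds $\Pi^N_m$ and its first three derivatives.

- If the gradient exceeds $\epsilon$, a geodesic step of length $\epsilon/\Lambda$ along it gains at least $\epsilon^2/(2\Lambda)$.
- Otherwise, symmetric elimination either certifies $\nabla^2\Pi^N_m\preceq\epsilon I/2$ or finds a unit direction with second derivative at least $\epsilon/2$. A step of the same length in that direction, with the sign that makes the linear term nonnegative, gains at least $\epsilon^3/(12\Lambda^2)$.

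Each stage thus takes polynomially many steps, and there are at most $1+N\log N$ stages. ■

## 5 Conclusion

For independent data with many standard normal regressors and a regular, correctly signed single index, slow continuation asymptotically maximises the in-sample profit of linear rules without an intercept. It does not matter which local maximum each stage selects.

The later stages supply most of the gain. The term $V(q_*)$, which is secured without following any path, is about 37% of $G(h)$ when there is no signal. Its share tends to one ninth as the signal grows.

The result concerns the value of the criterion, and we do not claim that the exact maximiser is found. The polynomial in our time bound has a large degree, which we have not tried to reduce. Our proof does not cover lagged returns as regressors, non-Gaussian regressors, an intercept, an incorrectly signed model or the logistic kernel. Lagged returns are the most important of these extensions for forecasting.

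## 6 Appendices

### Appendix A: Two lemmata

Constants may depend on fixed quantities such as $R$ and $\eta$, except where that dependence is displayed. We use Bernstein's inequality, Gaussian concentration and the Sudakov–Fernique inequality without further reference.

Since $\rho\ge C^{-1}(K/N)^{1/3}$, Assumption 2.1 gives
$$\sqrt{K/(N\rho)}\le C(\log N)^{-10/3},\qquad \gamma\rho\to0. \tag{7}$$

For any probability measure $\pi$ and random variable $X$,
$$\big|\log\pi(e^X)-\pi(X)-\tfrac12\mathrm{Var}_\pi X\big|\le C\,\pi(|X|^3e^{2|X|}). \tag{8}$$
Indeed, on $[0,1]$ the third derivative of $u\mapsto\log\pi(e^{uX})$ is at most $8\pi(|X|^3e^{|X|})\,\pi(e^{|X|})$ in absolute value. The two factors are means of increasing functions of $|X|$, so their product is at most the mean of the product.

**Lemma A**

(a) $EF_q(c)=\Psi(\sqrt q\,\omega)$, where $\Psi'\asymp h$ and $|\Psi''(a)|\le Ch/(1-a^2)$. Also $\Psi'(a)=h(1+o(1))$ uniformly on $1-a^2\le R\rho^2$.

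For the remaining parts, suppose $m\asymp\rho$. Let $f$ be a linear combination, with bounded coefficients, of
$$f_1=\rho^{1/2}\psi'(t)\,e\cdot x,\qquad f_2=\rho^{3/2}\psi''(t),\qquad f_3=\rho^{-1/2}(\psi(t)-\psi(y)).$$
Here $e\perp c$ is a unit vector, and $f_3$ is allowed only when $\theta\le R\rho$.

(b) $Er^2f^2\le C$, and $X=\sqrt{K/N}\,rf$ satisfies $E|X|^3e^{2|X|}=o(K/N)$. Consequently
$$K^{-1}\log Ee^{K\nu(f)}=E\nu(f)+\tfrac12\mathrm{Var}(rf)+o(1).$$

(c) If $f$ and $\tilde f$ are formed at points with $s\le R\rho$, then $Erf=o(1)$ and $Er^2f\tilde f=Ef\tilde f+o(1)$, uniformly.

(d) $\sigma_k^2\asymp\zeta_k\asymp\rho^{1-2k}$ on $B$, and $\sigma_k^2/\zeta_k\to1$ uniformly on $s\le R\rho$.

**Proof:** (a) Let $Z$ be an independent standard normal variable and put $u=\sqrt{1-a^2}$. Averaging over the directions orthogonal to $b$ gives
$$\Psi(a)=\sqrt{\pi N/(2K)}\;E\big[r\,\mathrm{sign}(ay+uZ)\big].$$
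Differentiating, with $\varphi=\Phi'$,
$$\Psi'(a)=hu^{-3}\int\tau(y)\,y\,\varphi(y/u)\,dy=h\,E\Big[Z^2\,\frac{\tau(uZ)}{uZ}\Big].$$
The claims on $\Psi'$ follow from Assumptions 2.3 and 2.4. Differentiating the integral once more gives the bound on $\Psi''$.

(b) Both $f_1$ and $f_2$ are bounded by $C\rho^{-1/2}(1+|e\cdot x|)e^{-t^2/(C\rho^2)}$. Hence
$$E\big[f^2(y^4+e^{\sqrt\rho|f|})\big]\le C,\qquad\text{and}\qquad E[f^2y^4]\le C\rho^4\ \text{ if } s\le R\rho. \tag{9}$$
The function $f_3$ is $\theta/\rho$ times an average of functions of type $f_1$ along the arc from $b$ to $c$. By convexity, (9) holds when it is included too.

The first bound in (9) gives $Er^2f^2\le C$. Put $\kappa=\log N\sqrt{K/(N\rho)}$, so that $|X|\le\kappa\sqrt\rho\,|f|$. Then $E|X|^3e^{2|X|}\le C\kappa^3\rho$, which is $o(K/N)$ by (7). Now apply (8).

(c) We have $|Erf|\le C\gamma(Ey^2f^2)^{1/2}\le C\gamma\rho\to0$. For any fixed $L\ge1$, Assumption 2.4 and (9) give
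$$E|v(y)-1|f^2\le o(1)+CL^{-2},$$
on splitting the expectation at $|y|=L\rho$. The Cauchy–Schwarz inequality completes the proof.

(d) The first claim follows from $C^{-1}\le E(r^2|t)\le C(2+t^2)$. The second follows from the argument for (c). ■

**Lemma B**

(a) For large $R$, the following holds with probability at least $1-CR^{-3/2}$. Every pair $(q,c)$ with $0\le m\le m_*$ and $T_q(c)\ge-\sqrt\rho$ has $c\in B(R\rho)$.

(b) The supremum of $|\partial_q^2F_q(c)|$ over $c\in B(R\rho)$ and $\eta\rho\le m\le m_*$ is $O_p(\rho^{-7/2})$.

(c) Take the supremum over $m\le\eta\rho$ and $c,\tilde c\in B(R\rho)$ with $|c-\tilde c|\le\eta\rho$. Then
$$E\sup|F_q(c)-F_1(\tilde c)|\le C\Big(\sqrt{\eta\log(2R/\eta)}+R\eta+o(1)\Big)\sqrt\rho .$$

**Proof:** Let $\Gamma(c,a)$ be $\nu(\mathbf 1[c\cdot x>a])$ minus its mean. Let $W(\delta,\Delta)$ be the supremum of $|\Gamma(c,a)-\Gamma(\tilde c,\tilde a)|$ over $c,\tilde c\in B(\Delta)$ with $|c-\tilde c|+|a-\tilde a|\le\delta$. We first show that, for $N^{-1}\le\delta\le\Delta\le N$,
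$$EW(\delta,\Delta)\le C\sqrt{\delta\log(2\Delta/\delta)}+o(\sqrt\rho). \tag{10}$$
The complement of $\mathcal E$ contributes negligibly, as does the range $|a|>N$.

Two indicators whose parameters are a distance $l$ apart give a summand with variance at most $Cl$. For a change in $a$, use $E(r^2|t)\le C(2+t^2)$. For a change in $c$, condition on the length of the projection of $x$ onto the plane of $c$ and $\tilde c$. The two events are then arcs, one a rotation of the other through an angle at most $Cl$.

Take nets of mesh $l_k=2^{-k}\delta$, down to mesh $N^{-3}$. The $k$th net has log cardinality at most $CK(k+\log(2\Delta/\delta))$. By Bernstein's inequality, the expected largest link at level $k$ is at most
$$C\sqrt{l_k\big(k+\log(2\Delta/\delta)\big)}+C\sqrt{K/N}\,(\log N)^2 .$$
There are $O(\log N)$ levels, so (7) bounds the sum as required.

Beyond the last net, an indicator can change only if $|c\cdot x_i-a|\le N^{-2}$ at the net point. The number of such $i$ is binomial with mean at most $1/N$. Its maximum over the net has expectation at most $CK\log N$, and so contributes $o(\sqrt\rho)$. This proves (10).

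Write $F^\circ=F-EF$. Then
$$F_q^\circ(c)-F_1^\circ(c)=\sqrt{2\pi}\int\big(\Gamma(c,a)-\Gamma(c,0)\big)\,m^{-1}\varphi(a/m)\,da .$$
The bracket is at most $(1+|a|/\delta)W(\delta,\Delta)$ in absolute value. For $c\in B(\Delta)$ and $m\le\min(\delta,1)$, it follows that
$$|F^\circ_q(c)-F^\circ_1(c)|\le CW(\delta,\Delta),\qquad|\partial_q^2F_q^\circ(c)|\le Cm^{-4}W(\delta,\Delta).$$
Together with (10) and Lemma A(a), these prove (b) and (c).

Part (a) is trivial when $h<1$, because $B(R\rho)=B$ for large $R$. Otherwise $h\asymp\rho^{-3/2}$. On the shell $\Delta/2<\theta\le\Delta$ we have
$$T_q(c)\le-h\Delta^2/C+CW(\Delta,\Delta).$$
Apply Markov's inequality with $\Delta=2^kR\rho$, and sum over $k\ge1$. ■

### Appendix B: Proofs of Propositions 2–4

For a fixed $c$, choose a unit vector $e\perp c$ with $b=\omega c+se$, and put $w=e\cdot x$. Let $\tilde x\in\mathbb R^{K-2}$ be the component of $x$ orthogonal to $c$ and $e$. By Assumption 2.2, the $\tilde x_i$ are standard normal and independent of $\mathcal G=\sigma(r_i,t_i,w_i:i\le N)$.

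**Proof of Proposition 2**

Call a probability *negligible* if it is eventually below $N^{-LK}$ for every fixed $L$. By the Lipschitz bounds of Section 4.1, it suffices to work on a net of mesh $N^{-20}$. We may therefore fix $c$ and the stage, and show that each fixed error has negligible probability. We then let $\delta_N$ decrease slowly enough.

Bernstein's inequality gives
$$P\big(|S_k/\sigma_k^2-1|>\delta\big)\le2\exp\big(-\delta^2N\rho/(C\log^2N)\big).$$
This is negligible by (7), which proves (i).

Condition on $\mathcal G$, with (i) holding, and put $n=K-2$. The restriction of $A/\sqrt{S_2}$ to $\{c,e\}^\perp$ is
$$M=\sum_id_i(\tilde x_i\tilde x_i^\top-I),\qquad\sum_id_i^2=1/K,\qquad K\max_i|d_i|\le C\kappa,$$
with $\kappa$ as in Lemma A. We show that its spectrum is close to the semicircle law, adapting the result of Bai and Yin (1988) to signed weights.

*Concentration.* Let $\mathsf X$ have rows $\tilde x_i^\top$, and let $\mathsf D=\mathrm{diag}(d_i)$. Then
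$$E\|\mathsf D\mathsf X\|\le\|\mathsf D\|_{HS}+\sqrt n\,\|\mathsf D\|.$$
Hence $\|\mathsf D\mathsf X\|\le3/\sqrt K$ except with probability $\exp(-K/(C\kappa^2))$, which is negligible.

On this set, $\mathsf X\mapsto M$ is $6/\sqrt K$-Lipschitz in the Hilbert–Schmidt norm. By the Hoffman–Wielandt inequality, the spectral distribution is $C/K$-Lipschitz in the Wasserstein distance $W_1$. Extend any 1-Lipschitz functional of it from this set to all $\mathsf X$. It then deviates from its median by a fixed $\delta$ with negligible probability, since $K^2\gg K\log N$.

*The limit.* Fix $\lambda$ in the upper half plane, and define
$$\mathsf R=(M-\lambda)^{-1},\quad \mathsf R_i=(M-d_i\tilde x_i\tilde x_i^\top-\lambda)^{-1},\quad Q_i=\tilde x_i^\top\mathsf R_i\tilde x_i,\quad g=n^{-1}\mathrm{tr}\,\mathsf R .$$
The resolvent identity gives
$$1+\lambda g=\frac1n\sum_id_i\Big(\frac{Q_i}{1+d_iQ_i}-\mathrm{tr}\,\mathsf R\Big).$$
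It also shows that $|1+d_iQ_i|^{-1}\le1+C|d_i||\tilde x_i|^2$ and $|\mathrm{tr}\,\mathsf R_i-\mathrm{tr}\,\mathsf R|\le C|d_i||\tilde x_i|^2$.

Since $\tilde x_i$ is independent of $\mathsf R_i$, we have $EQ_i=E\,\mathrm{tr}\,\mathsf R_i$ and $EQ_i^2=n^2Eg^2+O(n)$. Expanding the fraction to second order,
$$1+\lambda Eg+Eg^2=O\Big(K^{-1}+K^2\sum_i|d_i|^3\Big)=o(1).$$
As $g$ concentrates, it converges to the Stieltjes transform of the semicircle law. Also $En^{-1}\mathrm{tr}M^2\le1$, so the convergence holds in $W_1$. By concentration, a fixed error in $W_1$ has negligible probability.

Part (ii) follows, since restriction cannot raise the largest eigenvalue.

For (iii), the function $u\mapsto\frac12\log((u-Y)^2+\delta_N^2)$ is $1/(2\delta_N)$-Lipschitz. Its semicircle mean is at most $\Omega(Y)+\delta_N$, because the semicircle density is at most $1/\pi$. By interlacing, restoring the direction $e$ changes the log determinant by $O(\log N)=o(K)$ on $\mathcal E$. ■

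**Proof of Proposition 3**

Write $q=q_{j_*}$, so that $(1-q)/(1-q_*)\to1$. Evaluated at $q_*$, equation (3) reads $\zeta_2=\zeta_1+q_*h^2$. At that point define
$$p=\sqrt{\zeta_1/\zeta_2}\asymp\rho,\qquad\omega_*=\sqrt{1-p^2}=h\sqrt{q_*/\zeta_2},\qquad U_*=\rho^{-1/2}\big(\sqrt{\zeta_2}-h\sqrt{q_*}\big).$$
The sequence $U_*$ is bounded. Replacing $q_*$ by $q$ changes $\zeta_1$ and $\zeta_2$ by factors $1+o(1)$.

At stage $j_*$, consider the $\mathcal G$-measurable variables
$$X=\nu(\psi'(t)w)/\sigma_1,\qquad Y=\mu/\sigma_2,\qquad U=\rho^{-1/2}\big(F_q(c)-F_q(b)\big).$$
The difference $F_q(b)-F_1(b)$ has mean $-h(1-\sqrt{q_*})+o(\sqrt\rho)$ and variance at most $C\rho/K$. It therefore suffices to exclude, for each fixed $\delta>0$, an approximate local maximum with $U\le U_*-\delta$.

*Step 1: Such a point has a large neighbourhood of similar points.* Suppose that $c^\sharp$ is such a point, and that $\mathcal E$ and the conclusions of Proposition 2 hold. Put $\epsilon=N^{-15}$ and $\mathsf H=\nabla^2F_q(c^\sharp)$. Consider the tangent vectors $a$ with
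$$\big|(\mathsf H^2+\delta_N^2\sigma_2^2I)^{1/2}a\big|\le\epsilon .$$
All have length at most $N^{-14}$. By Taylor's theorem, (2) and Proposition 2, their images under the exponential map satisfy
$$|\nabla F_q|\le\epsilon(1+1/N),\quad S_1\ge(1-\delta_N)\sigma_1^2,\quad Y\ge2-2\delta_N,\quad U\le U_*-\delta/2. \tag{11}$$

Let $\mathsf v_n$ be the volume of the unit ball in $\mathbb R^n$. By Proposition 2(iii), these images have volume at least
$$\mathsf v_{K-1}\,\epsilon^{K-1}\sigma_2^{-K}e^{-K\Omega(Y)-o(K)} .$$
Over this set, $\sigma_2^Ke^{K\Omega(Y)}$ varies by a factor $e^{o(K)}$. Hence
$$\mathcal I:=\int_B\mathbf 1[(11)\text{ holds at }c]\;\sigma_2^Ke^{K\Omega(Y)}\,dc\ \ge\ \mathsf v_{K-1}\,\epsilon^{K-1}e^{-o(K)} .$$

*Step 2: The expectation of $\mathcal I$.* Given $\mathcal G$, the component of $\nabla F_q$ orthogonal to $e$ is $N(0,S_1I_{K-2}/K)$. We bound its density by the value at zero.

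The points at angle $\theta$ contribute area $s^{K-2}(2\pi\mathrm e/K)^{K/2}e^{o(K)}\,d\theta$, where $\mathrm e=\exp(1)$. Powers of $N$ are $e^{o(K)}$. By Markov's inequality, the event in Step 1 thus has probability at most $e^{o(K)}\sup_\theta e^{K\Sigma_N(\theta)}$, where
$$e^{K\Sigma_N(\theta)}=\Big(\frac{\sqrt{\mathrm e}\,s\,\sigma_2}{\sigma_1}\Big)^{K-2}E\Big[e^{K\Omega(Y)};\ |X|\le\delta_N,\ Y\ge2-2\delta_N,\ U\le U_*-\delta/2\Big].$$

We claim that $\limsup_N\sup_\theta\Sigma_N(\theta)<0$. Take any sequence of angles. Pass to a subsequence on which $s/p\to\alpha\in[0,\infty]$ and all the bounded quantities below converge. In limiting formulae, $p$, $\omega$ and $\omega_*$ denote their limits.

*Step 3: Extreme angles.* By Lemma A(a), with $\Psi'$ evaluated at $\sqrt q\,\omega$,
$$EX=\sqrt q\,s\,\Psi'/\sigma_1,\qquad EY=\sqrt q\,\omega\,\Psi'/\sigma_2=O(1).$$
Since $\Omega(Y)\le|Y|+1$, Lemma A(b) gives $Ee^{2K\Omega(Y)}\le e^{CK}$. Also $\sigma_2/\sigma_1\le C/p$. So $\Sigma_N\to-\infty$ if $\alpha=0$.

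If $\alpha=\infty$, then $h\to\infty$ and $EX\ge s/(Cp)$. Chernoff's bound and the Cauchy–Schwarz inequality give
$$\Sigma_N\le C+\log(s/p)-s/(Cp)\to-\infty .$$

*Step 4: The remaining angles.* Suppose $0<\alpha<\infty$. Let $\ell=t\psi'-\psi''$ and $\bar\psi=\psi(t)-\psi(y)$. The operator taking $\psi$ to $\ell$ multiplies the $k$th Hermite coefficient by $k$. This fact and Gaussian integration by parts give
$$E\ell^2=\zeta_1+\zeta_2,\qquad E(\psi'w)^2=\zeta_1,\qquad E\,\ell\psi'w=0,$$
$$E\,\ell\bar\psi=\zeta_1-\omega\zeta'(\omega),\qquad E\,\psi'w\bar\psi=-s\zeta'(\omega). \tag{12}$$

By Lemma A, the limiting scaled cumulant function of $(X,Y)$ is that of two independent normal variables. Their means are $\omega_*\alpha$ and $\omega_*\omega$, and their variances are $1$ and $1+p^2$.

We apply the Gärtner–Ellis and Varadhan upper bounds (Dembo and Zeitouni 1998, Theorem 2.3.6 and Lemma 4.3.6). The moment condition was checked in Step 3. Letting the constraints tighten to $X=0$ and $Y\ge2$, we obtain
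$$\limsup\Sigma_N\le\sup_{Y\ge2}\Big\{\frac12+\log\alpha+\Omega(Y)-\frac{\omega_*^2\alpha^2}2-\frac{(Y-\omega_*\omega)^2}{2(1+p^2)}\Big\}.$$
By (4) and $\omega^2=1-\alpha^2p^2$, the expression in braces equals
$$-\frac{\alpha^2-1-\log\alpha^2}2-J(Y)-\frac{(\omega-\omega_*Y/2)^2}{1+p^2}. \tag{13}$$
The supremum is negative unless $\alpha=1$ and $\omega=\omega_*$. In that case it is zero, and is attained only at $Y=2$.

*Step 5: The critical angle.* In this last case $\theta=O(\rho)$, so Lemma A applies to the triple $(X,Y,U)$. Its rate function is that of $(X,Y)$ plus
$$\big(U-\hat U(X,Y)\big)^2/(2\varsigma^2).$$
Here $\hat U$ is the limiting linear regression of $U$ on $(X,Y)$, and $\varsigma^2<\infty$ is the residual variance. If $\varsigma=0$, this term is infinite unless $U=\hat U$.

Up to $o(\sqrt\rho)$, the covariances (12) give
$$\sqrt\rho\,\hat U(0,2)=h\sqrt{q_*}\,(\omega_*-1)+\frac{s\,\omega_*\zeta'(\omega)}{\sqrt{\zeta_1}}+\frac{\zeta_1-\omega\zeta'(\omega)}{\sqrt{\zeta_2}}\cdot\frac{2-\omega_*^2}{1+p^2}.$$
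Each term is $O(\sqrt\rho)$, and the last fraction equals one. Since $s/p\to1$ and $\omega-\omega_*\to0$, the terms in $\zeta'(\omega)$ cancel up to $o(\sqrt\rho)$. What remains is
$$(\omega_*^2+p^2)\sqrt{\zeta_2}-h\sqrt{q_*}=\sqrt\rho\,U_* .$$
The constraint $U\le U_*-\delta/2$ therefore has a positive cost at the only zero of (13). So $\limsup\Sigma_N<0$ in this case too. ■

**Proof of Proposition 4**

We use the following result (Chen and Sen 2017, Theorem 1). Let $\chi(u)=\sum_{k\ge2}a_ku^k$ be a polynomial with $a_k\ge0$. Let $H$ be a centred Gaussian field on the unit sphere of $\mathbb R^K$ with covariance $\chi(c\cdot\tilde c)/K$. Then, for fixed $h_0$,
$$\lim_{K\to\infty}E\max_c\{H(c)+h_0\,b\cdot c\}=\min_{\phi_0}\frac12\Big[h_0^2\phi_0(0)+\int_0^1\big(\chi''\phi_0+1/\phi_0\big)\Big]. \tag{14}$$
The minimum is over positive, nonincreasing, concave, continuous functions on $[0,1]$.

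*Step 1: Fixed $h$ and $q$.* Fix $q\in[q_*,1)$. Let $H$ now have covariance $\zeta(c\cdot\tilde c)/K$, and decompose it into independent fields according to the power series of $\zeta$.

The linear term merges with $h\sqrt q\,b\cdot c$ to give $h_0^2=q(h^2+1)$ in the limit. A tail $\chi$ of the series contributes at most $\sqrt{\chi'(1)}$ to the expected maximum. This follows by comparison with a linear field, using $1-u^k\le k(1-u)$. The contribution vanishes as the truncation point grows. So (14) remains valid as an upper bound.

Take
$$\phi_0(u)=q^{-1}\,\xi''\big(\max(qu,q_*)\big)^{-1/2},$$
which is admissible by (5). Substituting it and using (3) gives
$$\limsup_{K\to\infty}E\max_c\{H(c)+h\sqrt q\,b\cdot c\}\le V(q)+h. \tag{15}$$

*Step 2: Finite $K$.* Let $\mathcal N\subset B$ be a finite set whose pairwise inner products are nonnegative. We show that the expected maximum over $\mathcal N$ is at most $V(q)+h$ for every $K$. The argument is in the style of Guerra and Toninelli (2002).

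Take independent copies $H_1,\dots,H_n$ of $H$. Index the field $n^{-1}\sum_kH_k(c_k)$ by the points $(c_1,\dots,c_n)/\sqrt n$ of the sphere in $\mathbb R^{nK}$, with each $c_k\in\mathcal N$.

This field has the same variances as the field $H$ in dimension $nK$. Its covariances are at least as large, because $\zeta$ is convex on $[0,1]$. The linear terms agree when $b$ is replaced by $(b,\dots,b)/\sqrt n$. Apply the Sudakov–Fernique inequality, let $n\to\infty$, and use (15).

*Step 3: The sample criterion.* Fix a small $\eta$. Let $m$ be the power of two in $(\eta\rho/2,\eta\rho]$. Let $\mathcal N$ be an $\eta\rho$-net of $B(R\rho)$ with $\log|\mathcal N|\le CK$.

For $c\in\mathcal N$, write $\rho^{-1/2}(F_q(c)-F_q(b))=\nu(f_c)$, where $f_c$ is of type $f_3$. By Lemma A(a), its mean is $\rho^{-1/2}h\sqrt q\,(\omega-1)+o(1)$.

We use Lindeberg's method (Chatterjee 2006). Fix $L$ and replace the maximum by
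$$(LK)^{-1}\log\sum_{c\in\mathcal N}e^{LK\nu(f_c)},$$
which is within $C/L$ of it. One at a time, replace the $N$ centred summands by independent copies of $(N\rho)^{-1/2}(H(c)-H(b))$.

At each replacement, apply (8) with $\pi$ the exponential weights formed from all the other terms. These weights are independent of the summand being replaced. In expectation:

- the first-order terms vanish;
- the second-order terms differ by $o(K/N)$, by Lemma A(c);
- the remainders are $o(K/N)$, by Lemma A(b).

Summing over the replacements, dividing by $LK$, and then letting $L\to\infty$, we find
$$E\max_{\mathcal N}\{F_q(c)-F_q(b)\}\le E\max_{\mathcal N}\{H(c)+h\sqrt q\,b\cdot c\}-h\sqrt q+o(\sqrt\rho).$$

Pass to a subsequence on which $h$ has a limit. If the limit is finite, we may take $q$ constant and apply (15) at the limiting $h$. If it is infinite, then $\rho\to0$ and Step 2 applies. In both cases the right side is at most
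$$V(q)+h(1-\sqrt q)+o(\sqrt\rho)\le G(h)+C\eta^2\sqrt\rho+o(\sqrt\rho).$$
Lemma B(c) lets us pass from $F_q$ on $\mathcal N$ to $F_1$ on $B(R\rho)$. Letting $\eta\to0$ completes the proof. ■
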